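# On Learning Ising Models with High-Degree Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to recover the graph of a zero-field Ising model with $n$ vertices and at most $m$ edges, when every edge weight has magnitude between $\alpha$ and $\beta$. For weights of order $1/\sqrt m$, Santhanam and Wainwright proved the lower bound $\Omega(m\log n)$ and the upper bound $O(m^2\log n)$. The upper bound hides a factor exponential in the width of the model, and one vertex of high degree can make this factor $e^{\Theta(\sqrt m)}$.

We give a polynomial time algorithm that uses $O(m\log n)$ samples for such weights, with no restriction on the degrees or the width. More generally, for $\alpha\le1$ and maximum degree $d$, the sample complexity is $\alpha^{-2}\log n$ times a factor exponential in $\min(\beta d,\beta^2m)$. Our upper and lower bounds differ only in the leading constant and the constant in the exponent. The upper bound follows from a theorem for arbitrary graphs, in which the width is replaced by a parameter that is never larger and can stay bounded while the width grows.

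**Keywords:** Graph Learning, Ising Model, Sample Complexity, Hubs.

## 1 Introduction

This paper is about recovering the graph of an Ising model from independent samples. The model is the distribution
$$P(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^n,$$
where $J$ is symmetric with zero diagonal. Its edges are the pairs with $J_{uv}\ne0$. We write $\omega_u=\sum_v|J_{uv}|$ and call $\omega=\max_u\omega_u$ the *width*.

Santhanam and Wainwright (2012) studied graphs with at most $m$ edges. For weights of order $1/\sqrt m$ they showed that $\Omega(m\log n)$ samples are necessary and that, for bounded width, $O(m^2\log n)$ are sufficient. Efficient algorithms were later given by Bresler (2015), Vuffray et al. (2016), Klivans and Meka (2017) and Wu et al. (2019). The last of these uses $e^{O(\omega)}\alpha^{-4}\log n$ samples, where $\alpha$ is the smallest magnitude of an edge weight.

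A bound on the number of edges controls the width poorly. With weights $1/\sqrt m$, a clique with $m$ edges has constant width, but a star has width $\sqrt m$. This leaves two questions.

*(i)* Do $O(m\log n)$ samples suffice for every graph with $m$ edges and weights of order $1/\sqrt m$?

*(ii)* For weights up to $\beta\le 1$, what is the right exponential factor? Cliques give the lower bound $e^{\Omega(\beta\sqrt m)}$, and the width gives the upper bound $e^{O(\beta m)}$.

Several papers go beyond bounded degree or width. Tandon and Ravikumar (2014) learn the edges of a hub from their low-degree endpoints, under incoherence conditions. Anari et al. (2024) learn in total variation under a spectral high-temperature condition. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2024) show that logistic regression works when the local fields are typically bounded, and apply this to random weights. Combined with our Lemma 2, their analysis would give about $\omega^2\alpha^{-4}\log n$ samples in the setting of *(i)*, which can be $m^3\log n$.

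We answer both questions.

### 1.1 Results for Graphs with $m$ Edges

The table gives the number of samples. Here $d$ bounds the degree and $\kappa=\min(\beta d,\beta^2m)$. The positive constants $c$ and $C$ are absolute.

| Weights | Source | Lower Bound | Upper Bound |
|---|---|---|---|
| $\Theta(1/\sqrt m)$, bounded width | Santhanam and Wainwright | $m\log n$ | $m^2\log n$ |
| $\Theta(1/\sqrt m)$, any width | Santhanam and Wainwright | $m\log n$ | $e^{O(\sqrt m)}\log n$ |
| $\Theta(1/\sqrt m)$, any width | Corollary 3 | $m\log n$ | $m\log n$ |
| Magnitudes in $[\alpha,\beta]$ | Corollary 3 | $e^{c\kappa}\alpha^{-2}\log n$ | $e^{C\kappa}\alpha^{-2}\log n$ |

In particular, the answer to *(ii)* is $e^{\Theta(\beta^2m)}$ when $n\ge m$.

### 1.2 Results for Arbitrary Graphs

Define the *two-step width*
$$\rho(J)=\max_u\sum_w|J_{uw}|\min(1,\omega_w).$$
It is at most $\omega$. It is also at most $2\beta^2m$, since $\sum_w\omega_w\le2\beta m$. Our main result, Theorem 1, learns every model with $\rho(J)\le\rho$, where $\rho\ge1$, from $e^{O(\rho)}\alpha^{-2}\log n$ samples.

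The algorithm splits the vertices into light and heavy ones according to $\omega_u$, and learns an edge with a light endpoint from that endpoint. The difficulty lies in edges between two heavy vertices. A heavy vertex may have $\alpha^{-2}$ neighbours, almost as many as there are samples. Its local field therefore cannot be estimated accurately enough for the usual bias corrections. We show that the estimation error is the sum of a part that can be corrected and a nearly symmetric noise. If the two vertices use independent samples, their noises are large but almost orthogonal, and this is enough.

We use several known techniques. Vertices of degree above about $\sqrt m$ are treated separately in graph learning from queries (Angluin and Chen, 2008; Abasi and Bshouty, 2019). Our loss is the interaction screening loss of Vuffray et al. (2016). Conditioning on some vertices to reach high temperature appears in Dagan et al. (2021). Section 3.2 adapts the bias correction of Javanmard and Montanari (2014) and Athey et al. (2018). The final test is a product of residuals, as in Shah and Peters (2020), with the two factors fitted on separate samples, as in Newey and Robins (2018).

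## 2 Definitions and Preliminary Results

Let $V=[n]$. We write $\Gamma(u)$ for the neighbours of $u$, $d_u$ for its degree and $J_u$ for row $u$ of $J$. For a vector $a$, $|a|$ is the Euclidean norm and $|a|_1$ is the $\ell_1$ norm. Vectors indexed by a subset of $V$ are extended by zeros. The conditional mean of $X_u$ given all other coordinates is $\tanh(J_u\cdot X)$.

In Sections 2–4 the learner is given $\alpha\in(0,1]$, $\rho\ge1$ and $\delta\in(0,1/2]$. The target satisfies $\rho(J)\le\rho$, and $|J_{uv}|\ge\alpha$ on every edge.

The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. The letter $K$ denotes a quantity $e^{C\rho}$ that may change from line to line, and $A\lesssim B$ means $A\le KB$. Set
$$\varepsilon=1/\lceil e^{C_*\rho}/\alpha\rceil,\qquad t=\varepsilon^{-2},\qquad \ell=\lceil C_*\log(n/\delta)\rceil,\qquad N=t\ell .$$
The absolute constant $C_*$ is chosen last, and no $K$ depends on it. So **we may assume that $K\varepsilon/\alpha$ is below any given absolute constant**, for each of the finitely many $K$ that occur.

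A *batch* consists of $t$ samples and a *large sample* of $N$ samples. Empirical averages are denoted by $\hat{\mathbf E}$. "W.h.p." means with probability at least $1-(n\ell)^Ce^{-c\ell}$, which exceeds $1-\delta$ for large $C_*$. The standard scalar concentration inequalities that we use are in Boucheron et al. (2013).

### 2.1 Preliminary Results for Ising Models

The first lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

**Lemma 1.** *Let $S\subseteq V$ satisfy $\omega_w\le1/4$ for all $w\in S$. Let $\mu=\mathbf E[X\mid X_{V\setminus S}]$ and $Y=X-\mu$. Then $|\mu_w|\le\omega_w$ for $w\in S$, and for every $a$,*
$$\mathbf E[e^{a\cdot Y}\mid X_{V\setminus S}]\le e^{2|a_S|^2}.$$
*In particular, for each fixed $q$ the conditional $L^q$ norm of $a\cdot Y$ is $O(|a|)$.*

**Proof.** The first claim follows from $|\tanh(J_w\cdot X)|\le\omega_w$.

Let $A=J_{SS}+I/3$, so that $I/12\preceq A\preceq7I/12$. The conditional law of $X_S$ is proportional to $\exp(x^TAx/2+h\cdot x)$ for some $h$. For an arbitrary $h$, let $G$ be $A^{1/2}X_S$ plus an independent standard Gaussian vector. The density of $G$ is proportional to
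$$e^{-|g|^2/2}\prod_w\cosh\big((A^{1/2}g+h)_w\big).$$
Its negative logarithm has Hessian at least $I-A$. The inequality of Brascamp and Lieb (1976) bounds the covariance by the inverse of such a lower bound, so
$$I+A^{1/2}\,\mathrm{Cov}(X_S)A^{1/2}=\mathrm{Cov}(G)\preceq(I-A)^{-1}.$$
Hence $\mathrm{Cov}(X_S)\preceq(I-A)^{-1}\preceq3I$ for every $h$. This bounds the Hessian of the logarithm of the moment generating function everywhere, and the claim follows. ∎

Define $r_u=X_u-\tanh(J_u\cdot X)$. Then $\mathbf E[r_uf]=0$ whenever $f$ does not depend on $X_u$, and
$$s_u:=\mathbf E[r_uX_u]=\mathbf E\,r_u^2=\mathbf E\cosh^{-2}(J_u\cdot X)\le1 .$$
The estimate for these residuals in the next proof is of the kind used by Chatterjee (2007).

**Lemma 2.** *For all vertices $u,v$ and all vectors $a$:*

1. *$|J_{uv}|\le\rho$, $\ \mathbf E\,e^{2|J_u\cdot X|}\lesssim1$ and $s_u\gtrsim1$.*
2. *$\mathbf E(a\cdot X)^2\gtrsim|a|^2$.*

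**Proof.** If $|J_{uv}|>1$ then $\omega_v>1$, so $|J_{uv}|\le\rho$. Apply Lemma 1 with $S=\{w:\omega_w\le1/4\}$. We have
$$|J_u\cdot\mu|\le\sum_{w\in S}|J_{uw}|\omega_w+\sum_{w\notin S}|J_{uw}|\le4\rho,\qquad \sum_{w\in S}J_{uw}^2\le\sum_{w\in S}|J_{uw}|\omega_w\le\rho .$$
This gives the exponential moment, and Jensen's inequality gives $s_u\gtrsim1$.

For item 2, replacing $X_u$ by $0$ in $r_v$ changes $r_v$ by at most $|J_{uv}|$. So $|\mathbf E\,r_ur_v|\le|J_{uv}|$ for $u\ne v$. With $q_w=\min(1,\omega_w)$ we have $\sum_w|J_{uw}|q_w\le\min(\rho,\omega_u)\le\rho q_u$. By Schur's test, the matrix $(|J_{uv}|)$ has operator norm at most $\rho$. Therefore $\mathbf E(a\cdot r)^2\le(1+\rho)|a|^2$. On the other hand,
$$\mathbf E[(a\cdot X)(a\cdot r)]=\sum_ua_u^2s_u\gtrsim|a|^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

Deleting edges increases neither $\rho(J)$ nor any $\omega_w$. So both lemmas hold for every model obtained from the target by deleting edges.

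Let $P_u$, with expectation $\mathbf E_u$, be the model with all edges at $u$ deleted. Under $P_u$ the coordinate $X_u$ is uniform and independent of the others. By Lemma 2,
$$\frac{dP_u}{dP}=\frac{e^{-X_uJ_u\cdot X}}{Z_u},\qquad Z_u=\mathbf E\,\frac1{\cosh(J_u\cdot X)}\in[1/K,1].$$
We record two consequences. For $\theta$ with $\theta_u=0$,
$$\Phi_u(\theta):=\mathbf E\,e^{-X_u\theta\cdot X}=Z_u\,\mathbf E_u\cosh((\theta-J_u)\cdot X).\tag{1}$$
For $f$ that does not depend on $X_u$,
$$\mathbf E_uf^2=Z_u^{-1}\,\mathbf E\big[f^2/\cosh(J_u\cdot X)\big]\lesssim\mathbf Ef^2.\tag{2}$$

### 2.2 A Preliminary Result for Large Samples

**Lemma 3.** *Let $W\ge0$ and $U\in[-1,1]^n$ be fixed functions of $X$. Let $\sigma,B\ge1$, suppose $\mathbf EW^2\le\sigma^2$, and put $\bar W=\min(W,1/\varepsilon)$. On a large sample, w.h.p.,*
$$\sup_{|b|_1\le B}\big|\hat{\mathbf E}[\bar We^{-b\cdot U}]-\mathbf E[We^{-b\cdot U}]\big|\le C\sigma^2Be^B\varepsilon .$$

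**Proof.** Replacing $W$ by $\bar W$ changes the expectation by at most $e^B\sigma^2\varepsilon$. Let $D$ be the supremum after this replacement, and let $\eta$ denote independent random signs, one per sample. Symmetrization, contraction and Bernstein's maximal inequality give
$$\mathbf ED\le\frac{e^B\sigma}{\sqrt N}+4Be^B\,\mathbf E\max_j|\hat{\mathbf E}[\eta\bar WU_j]|\le CBe^B\Big(\sigma\sqrt{\frac{\log 2n}N}+\frac{\log2n}{\varepsilon N}\Big).$$
The functions are bounded by $e^B/\varepsilon$ and have variance at most $e^{2B}\sigma^2$. By the Talagrand–Bousquet inequality, with probability at least $1-e^{-\ell}$,
$$D\le2\mathbf ED+Ce^B\big(\sigma\sqrt{\ell/N}+\ell/(\varepsilon N)\big).$$
Now use $\log2n\le\ell$ and $\ell/N=\varepsilon^2$. ∎

## 3 Upper Bound: Edges with a Light Endpoint

This section uses two large samples. The first finds the light vertices and the second finds their neighbours.

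### 3.1 Finding the Light Vertices

By Lemma 3 with $W=1$, there is an absolute constant $C_1$ such that w.h.p. $\hat{\mathbf E}e^{-X_w\theta\cdot X}$ is within $C_1\varepsilon$ of $\Phi_w(\theta)$, for all $w$ and all $|\theta|_1\le1$ with $\theta_w=0$. Let $\lambda=1000C_1\varepsilon$.

> **Split** (first large sample)
> 1. For each $w$, let $\theta^w$ minimize $\hat{\mathbf E}e^{-X_w\theta\cdot X}+\lambda|\theta|_1$ subject to $|\theta|_1\le1$ and $\theta_w=0$.
> 2. Output the *light* set $L=\{w:|\theta^w|_1\le1/100\}$ and the *heavy* set $H=V\setminus L$.

**Lemma 4.** *W.h.p. the following hold.*

1. *Every $w\in H$ has $\omega_w>1/200$.*
2. *Every $w\in L$ has $\omega_w\le1/4$ and $\mathbf E((J_w-\theta^w)\cdot X)^2\lesssim\varepsilon$.*

**Proof.** On the event above, $\theta^w$ minimizes $\Phi_w(\theta)+\lambda|\theta|_1$ over the feasible set up to an error of $\lambda/500$. Let $D=J_w-\theta^w$. By (1) and Lemma 2,
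$$\Phi_w(\theta^w)-\Phi_w(J_w)\gtrsim\mathbf E_w(D\cdot X)^2\gtrsim|D|^2.\tag{3}$$

Suppose $\omega_w\le1/4$. Then $J_w$ is feasible, so
$$\Phi_w(\theta^w)-\Phi_w(J_w)+\lambda|\theta^w|_1\le\lambda(\omega_w+1/500).$$
Thus $|\theta^w|_1\le\omega_w+1/500$, which proves item 1. We also get $\mathbf E_w(D\cdot X)^2\lesssim\varepsilon$. The same bound holds under $P$, since $dP/dP_w\le e^{1/4}$.

It remains to rule out $w\in L$ with $\omega_w>1/4$. In that case $|D_{\Gamma(w)}|_1\ge\omega_w/2$ and $d_w\le\omega_w/\alpha$, so $|D|^2\ge\alpha\omega_w/4$. Move from $\theta^w$ to $\theta^w+D/(8\omega_w)$. The step has $\ell_1$ norm at most $1/4$, so the new point is feasible and the penalty grows by at most $\lambda/4$. By convexity and (3), $\Phi_w$ drops by at least $\alpha/K>\lambda$. This is a contradiction. ∎

### 3.2 Learning the Neighbours of a Light Vertex

> **LightEdges** (second large sample). For each $w\in L$ and $u\ne w$:
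> 1. Without reading coordinate $w$ of the samples, find sample weights $z\in[-1,1]^N$ that maximize $q$ subject to $\big|\hat{\mathbf E}[zX_j]-q\,\mathbf 1[j=u]\big|\le\varepsilon$ for all $j\ne w$.
> 2. Let $y=\cosh^2(\theta^w\cdot X)\,(X_w-\tanh(\theta^w\cdot X))$ and $\hat J=\theta^w_u+\hat{\mathbf E}[zy]/q$.
> 3. Declare $\{w,u\}$ an edge if $|\hat J|>\alpha/2$.

**Lemma 5.** *W.h.p., **LightEdges** finds $\Gamma(w)$ for every $w\in L$.*

**Proof.** By Hoeffding's inequality, $z=r_u/2$ and $q=s_u/2$ are w.h.p. feasible in step 1. So the optimum satisfies $q\gtrsim1$.

Let $D=J_w-\theta^w$, so that $|D|_1\le1$. By Taylor's theorem, the mean of $y$ given the coordinates other than $w$ is $D\cdot X+O((D\cdot X)^2)$. The chosen weights depend only on those coordinates, and $|y|\le3$. Hoeffding's inequality, applied conditionally, gives w.h.p.
$$\hat{\mathbf E}[zy]=\hat{\mathbf E}[z\,D\cdot X]+O\big(\hat{\mathbf E}(D\cdot X)^2+\varepsilon\big).$$
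The first term is within $\varepsilon$ of $qD_u$. By Lemma 4 and Hoeffding's inequality, w.h.p. $\hat{\mathbf E}(D\cdot X)^2\lesssim\varepsilon$. Hence $|\hat J-J_{wu}|\le K\varepsilon<\alpha/2$. ∎

## 4 Upper Bound: Edges Between Heavy Vertices

Fix the first two large samples, and assume the conclusions of Lemmas 4 and 5. For $u\in H$ the learner knows $\Lambda=\Gamma(u)\cap L$ and the degrees of the vertices in $\Lambda$. The definition of $\rho(J)$ and the inequality $\omega_w\ge\alpha d_w$ give
$$\sum_{v\in H}|J_{uv}|\le200\rho,\qquad\sum_{w\in\Lambda}\omega_w\le\frac\rho\alpha,\qquad\sum_{w\in\Lambda}d_w\le\frac\rho{\alpha^2}.\tag{4}$$

Let $\mathcal C_u$ be the set of vectors $b$ supported on $\Lambda\cup(H\setminus\{u\})$ with
$$|b_H|_1\le200\rho\qquad\text{and}\qquad\sum_{w\in\Lambda}b_w^2/d_w\le\varepsilon^2 .$$
By (4) and Cauchy–Schwarz, such vectors have $|b_\Lambda|_1\le1$, and hence $|b|_1\le201\rho$.

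The following procedure estimates $J_u$. All of its calls share a third large sample.

> **Row**$(u,\mathcal B)$, where $\mathcal B$ is a batch
> 1. For each $w\in\Lambda$, minimize $\hat{\mathbf E}e^{-X_w\theta\cdot X}$ on $\mathcal B$, over $\theta$ supported on $\Gamma(w)$ with $|\theta|_1\le1$. Let $\varphi_w$ be coordinate $u$ of the minimizer.
> 2. On the third large sample, let $\hat b$ minimize $\hat{\mathbf E}\big[\min(e^{-X_u\varphi\cdot X},1/\varepsilon)\,e^{-X_ub\cdot X}\big]$ over $b\in\mathcal C_u$.
> 3. Output $\psi=\varphi+\hat b$.

We write $\mathbf E_{\mathcal B}$ for expectation over the batch. An event is *likely* if, for every value of the third large sample, it has probability at least $0.999$ over the batches. For a nonnegative variable $T$, Markov's inequality shows that $\mathbf E_{\mathcal B}T\lesssim A$ makes $T\lesssim A$ likely.

### 4.1 Estimating the Weights to the Light Neighbours

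We first expand the error of step 1. Expansions of this type in growing dimension go back to Portnoy (1988). We also need to control the joint behaviour of the different coordinates.

**Lemma 6.** *We have $\varphi=(J_u)_\Lambda+\xi+R$, where $\xi$ is the batch average of a function $\zeta(X)\in\mathbb R^\Lambda$, and*

1. *$\mathbf E\zeta=0$, $\ |\zeta|^2\le t$ always, and $\mathbf E\zeta\zeta^T\preceq KI$;*
2. *$\mathbf E_{\mathcal B}R_w^2\lesssim(d_w/t)^2$ for every $w\in\Lambda$.*

**Proof.** Fix $w\in\Lambda$ and let $k=d_w\le1/\alpha$. Define
$$W=e^{-X_wJ_w\cdot X},\qquad\Sigma=\mathbf E[WX_{\Gamma(w)}X_{\Gamma(w)}^T],\qquad U=\Sigma^{-1/2}X_wX_{\Gamma(w)} .$$
Here $e^{-1/4}\le W\le e^{1/4}$, and $\Sigma\succeq I/K$ by Lemma 2. We have $\mathbf E[WU]=Z_w\mathbf E_wU=0$, $\mathbf E[WUU^T]=I$ and $|U|^2\lesssim k$. Let $\gamma_w$ be column $u$ of $\Sigma^{-1}$, and set
$$\zeta_w=WX_w\,(\gamma_w\cdot X).$$

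*Item 1.* We have $\mathbf E\zeta_w=0$, $|\gamma_w|\lesssim1$ and $\mathbf E(\gamma_w\cdot X)^2\lesssim\gamma_w^T\Sigma\gamma_w\lesssim1$. Also $\zeta_w^2\lesssim d_w$, so (4) gives $|\zeta|^2\le K/\alpha^2\le t$.

For distinct $w,z\in\Lambda$, condition on all coordinates except $x=X_w$ and $y=X_z$. Write $\gamma_w\cdot X=f+\gamma_{wz}y$ and $\gamma_z\cdot X=f'+\gamma_{zw}x$. The conditional law has the form $e^{hx+h'y+J_{wz}xy}/Z$, with $Z\ge4$ by Jensen's inequality. So the conditional mean of $\zeta_w\zeta_z$ is
$$\frac1Z\sum_{x,y}xy\,e^{-J_{wz}xy}(f+\gamma_{wz}y)(f'+\gamma_{zw}x)=\frac4Z\big(\gamma_{wz}\gamma_{zw}\cosh J_{wz}-ff'\sinh J_{wz}\big).$$
Since $\mathbf Ef^2,\mathbf Ef'^2\lesssim1$, we get $|\mathbf E\zeta_w\zeta_z|\lesssim|\gamma_{wz}\gamma_{zw}|+|J_{wz}|$. For every $a$,
$$\sum_{w,z}|a_w\gamma_{wz}|\,|a_z\gamma_{zw}|\le\sum_{w,z}a_w^2\gamma_{wz}^2\lesssim|a|^2.$$
The matrix $(|J_{wz}|)_{w,z\in\Lambda}$ has row sums at most $1/4$, and $\mathbf E\zeta_w^2\lesssim1$. This proves item 1.

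*Item 2.* Let $a=\hat{\mathbf E}[WU]$ and $M=\hat{\mathbf E}[WUU^T]$, so that $\xi_w=(\Sigma^{-1/2}a)_u$. Let $\mathcal G$ be the event
$$I/2\preceq M\preceq3I/2\qquad\text{and}\qquad|\Sigma^{-1/2}a|_1\le1/2 .$$
The matrix $M$ is an average of positive semidefinite matrices with mean $I$ and norm at most $Kk$. By the matrix Chernoff bound (Tropp, 2012), the first condition fails with probability at most $2ke^{-t/(Kk)}$.

For each sign vector $\sigma$, the variable $W\sigma\cdot\Sigma^{-1/2}U$ is centered, with magnitude and variance at most $Kk$. By Bernstein's inequality, the second condition fails with probability at most $2^ke^{-t/(Kk)}$. Since $t\ge2Kk^2$,
$$\Pr[\mathcal G^c]\le2e^{-t/(2Kk)}\lesssim(k/t)^4.$$
We always have $R_w^2\lesssim k$, and $k^3\le t^2$. So $\mathcal G^c$ contributes at most $K(k/t)^2$ to $\mathbf E_{\mathcal B}R_w^2$.

Now assume $\mathcal G$, and substitute $\theta=J_w+\Sigma^{-1/2}y$. The objective becomes $f(y)=\hat{\mathbf E}[We^{-y\cdot U}]$. On the feasible set $|y\cdot U|\le5/4$, so the Hessian of $f$ is at least $cI$ there. The point $y=a$ is feasible. Hence the minimizer $\hat y$ satisfies
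$$|R_w|\lesssim|\hat y-a|\le C|\nabla f(a)|,\qquad\nabla f(a)=(M-I)a+\hat{\mathbf E}\big[WU\cdot O((a\cdot U)^2)\big].$$
We bound the two terms of the gradient. On $\mathcal G$, Cauchy–Schwarz gives, for any scalars $g$ attached to the samples,
$$|\hat{\mathbf E}[WUg]|^2\le C\,\hat{\mathbf E}g^2.\tag{5}$$

By (5), the second term has squared norm $O(\hat{\mathbf E}(a\cdot U)^4)$. Index the samples by $i$ and write
$$a\cdot U_1=\frac{W_1|U_1|^2}t+\frac1t\sum_{i>1}W_iU_i\cdot U_1.$$
Given $U_1$, the summands are independent and centered, with magnitude and variance at most $Kk$. Therefore
$$\mathbf E_{\mathcal B}(a\cdot U_1)^4\lesssim(k/t)^4+(k/t)^3+(k/t)^2\lesssim(k/t)^2.$$

For the first term, write $(M-I)a=t^{-2}\sum_{i,j}M_ia_j$ with $M_i=W_iU_iU_i^T-I$ and $a_j=W_jU_j$. The diagonal part equals $t^{-1}\hat{\mathbf E}[WU(W|U|^2-1)]$, which has norm at most $Kk/t$ by (5). In the off-diagonal part, the terms belonging to different unordered pairs $\{i,j\}$ are orthogonal, because $M_i$ and $a_j$ are centered. So its unconditional second moment is at most
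$$2t^{-2}\,\mathbf E|M_1a_2|^2\le Ct^{-2}\,\mathbf E\,\mathrm{tr}(M_1^2)\lesssim(k/t)^2 .\qquad∎$$

By Lemma 6 and (4), each of the following three inequalities is likely:
$$|\xi|\le1,\qquad\sum_{w\in\Lambda}|\xi_w|\omega_w\le1,\qquad\sum_{w\in\Lambda}R_w^2/d_w\le\varepsilon^2.\tag{6}$$
Indeed, the left sides have expectations at most $K\varepsilon/\alpha$, $K\varepsilon/\alpha$ and $K\varepsilon^4/\alpha^2$.

### 4.2 Odd Functions of the Noise

The vector $\xi$ can be much longer than $\varepsilon$. We show that a smooth odd function of it nevertheless has size about $\varepsilon$.

**Lemma 7.** *Let $G:\mathbb R^\Lambda\to\mathbb R$ be smooth and odd. Suppose its first three derivatives along every unit direction are bounded by $1$ everywhere. Then $\mathbf E_{\mathcal B}G(\xi)^2\lesssim\varepsilon^2$.*

**Proof.** Write $\xi=\sum_{i=1}^t\eta_i$, with one term per sample. By Lemma 6 the $\eta_i$ are independent and centered, $|\eta_i|\le\varepsilon$, and their covariance is at most $Kt^{-2}I$. We have
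$$G(\xi)-G(\xi-\eta_i)=\nabla G(\xi-\eta_i)\cdot\eta_i+O(\varepsilon^2),$$
and the gradient is independent of $\eta_i$. The Efron–Stein inequality gives $\mathrm{Var}\,G(\xi)\lesssim t(t^{-2}+\varepsilon^4)\lesssim\varepsilon^2$.

For the mean we use Lindeberg's method. Replace $\eta_i$ by $-\eta_i$, one index at a time. The first two moments agree, so each replacement changes the expectation of $G$ by $O(\varepsilon^3)$. Thus
$$2|\mathbf E_{\mathcal B}G(\xi)|=|\mathbf E_{\mathcal B}G(\xi)-\mathbf E_{\mathcal B}G(-\xi)|=O(t\varepsilon^3)=O(\varepsilon).\qquad∎$$

Let $Q$ be a fixed model obtained from the target by deleting edges. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. Put $\mu=\mathbf E_Q[X\mid X_H]$ and $Y=X-\mu$, so that Lemma 1 applies with $S=L$.

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
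$$F(a)=\chi(|a|^2)\sinh(a\cdot Y)\in L^2(Q),\qquad F=F(\xi).$$

**Lemma 8.**

1. *$\|F\|\le C$, and $\mathbf E_{\mathcal B}\langle F,g\rangle^2\lesssim\varepsilon^2\|g\|^2$ for every fixed $g$.*
2. *$\mathbf E_{\mathcal B}\big\|\mathbf E_Q[F\mid X_H]\big\|^2\lesssim\varepsilon^2$ and $\mathbf E_{\mathcal B}\|\xi\cdot\mu\|^2\lesssim\varepsilon$.*
3. *If (6) holds, then for every $\Delta$ with $|\Delta|_1\le402\rho$,*
$$\|\sinh((\xi+\Delta)\cdot X)-F\|\lesssim\|\xi\cdot\mu\|+\|\Delta\cdot X\|.$$

**Proof.** Condition on any value of $X_H$. For $|a|^2\le2$, a unit vector $y$ and $j\le3$, Lemma 1 and Cauchy–Schwarz bound the conditional $L^2$ norm of $|y\cdot Y|^je^{|a\cdot Y|}$ by $C$. So $F(a)$ and its first three directional derivatives have conditional $L^2$ norm at most $C$, for every $a$.

The map $a\mapsto F(a)$ is odd. Lemma 7 applied to $\langle F(a),g\rangle/(C\|g\|)$ gives item 1. Applied to $\mathbf E_Q[F(a)\mid X_H=x_H]/C$ and averaged over $x_H$, it gives the first part of item 2. For the second part, Lemmas 1 and 6 and (4) give
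$$\mathbf E_{\mathcal B}\|\xi\cdot\mu\|^2\lesssim t^{-1}\sum_{w\in\Lambda}\omega_w^2\lesssim\varepsilon^2/\alpha\le\varepsilon .$$

Under (6) we have $F=\sinh(\xi\cdot Y)$ and $|\xi\cdot\mu|\le1$. By the mean value theorem, the difference in item 3 is pointwise at most
$$K\big(|\xi\cdot\mu|+|\Delta\cdot\mu|+|\Delta\cdot Y|\big)e^{|\xi\cdot Y|}.$$
Given $X_H$, the vector $\mu$ is constant. So Lemma 1 bounds the norm of this expression by $K(\|\xi\cdot\mu\|+\|\Delta\cdot\mu\|+|\Delta|)$. Finally, $\|\Delta\cdot\mu\|\le\|\Delta\cdot X\|$ by Jensen's inequality, and $|\Delta|\lesssim\|\Delta\cdot X\|$ by Lemma 2. ∎

### 4.3 Correcting the Rest of the Error

Suppose (6) holds. Then $|R|_1\le1$, so $|\varphi|\le\sqrt\rho+2$ and $\sum_w|\varphi_w|\omega_w\le\rho+2$. Lemma 1, applied to $P$, gives
$$\mathbf E\,e^{4|\varphi\cdot X|}\lesssim1.\tag{7}$$
The third large sample is independent of $\varphi$. So by Lemma 3, w.h.p. the objective in step 2 of **Row** is within $K\varepsilon$ of $\Phi_u(\varphi+b)$ for all $b\in\mathcal C_u$.

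Let $\mathcal A$ be the event that this approximation holds in every call of **Row** in which (6) holds. We will make at most $2n\ell$ calls, so $\mathcal A$ holds w.h.p.

**Lemma 9.** *Write $\psi=J_u+\xi+\Delta$. On the intersection of $\mathcal A$, (6) and three further likely events,*
$$|\Delta|_1\le402\rho,\qquad\mathbf E_u(\Delta\cdot X)^2\lesssim\varepsilon,\qquad|\Delta|^2\lesssim\varepsilon.$$

**Proof.** Take $Q=P_u$. By Lemma 8, (4) and $\|Y_w\|\le1$, each of the following is likely:
$$\|\xi\cdot\mu\|^2\lesssim\varepsilon,\qquad\big\|\mathbf E_Q[F\mid X_H]\big\|\lesssim\varepsilon,\qquad\sum_{w\in\Lambda}d_w\langle F,Y_w\rangle^2\le1.\tag{8}$$

Let $b^*=(J_u)_H-R$. By (4) and (6), $b^*\in\mathcal C_u$. Since $\varphi+b^*=J_u+\xi$, we have $\Delta=\hat b-b^*$. It follows that $|\Delta|_1\le402\rho$ and $\sum_{w\in\Lambda}\Delta_w^2/d_w\le4\varepsilon^2$.

The event $\mathcal A$ and the optimality of $\hat b$ give $\Phi_u(J_u+\xi+\Delta)\le\Phi_u(J_u+\xi)+K\varepsilon$. We apply (1), the inequality $\cosh(x+y)-\cosh x\ge y\sinh x+y^2/2$, and item 3 of Lemma 8 for the zero vector. This gives
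$$\|\Delta\cdot X\|^2\lesssim\varepsilon+|\langle\sinh(\xi\cdot X),\Delta\cdot X\rangle|\lesssim\varepsilon+\sqrt\varepsilon\,\|\Delta\cdot X\|+|\langle F,\Delta\cdot Y\rangle|+|\langle F,\Delta\cdot\mu\rangle|.$$

The vector $Y$ vanishes on $H$, and $\Delta$ vanishes on $L\setminus\Lambda$. By Cauchy–Schwarz and (8),
$$|\langle F,\Delta\cdot Y\rangle|=\Big|\sum_{w\in\Lambda}\Delta_w\langle F,Y_w\rangle\Big|\le2\varepsilon.$$
Since $\Delta\cdot\mu$ is a function of $X_H$,
$$|\langle F,\Delta\cdot\mu\rangle|\le\big\|\mathbf E_Q[F\mid X_H]\big\|\,\|\Delta\cdot X\|\lesssim\varepsilon\|\Delta\cdot X\|.$$
Therefore $\|\Delta\cdot X\|^2\lesssim\varepsilon$. The bound on $|\Delta|$ follows from Lemma 2. ∎

### 4.4 Testing a Pair of Heavy Vertices

For a given pair $u,v$, let $a^-$ denote the vector $a$ with coordinates $u$ and $v$ set to zero.

> **HeavyEdges**
> 1. Repeat steps 2–4 $\ell$ times, each time with three new batches $\mathcal B_1,\mathcal B_2,\mathcal B_3$.
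> 2. Compute **Row**$(u,\mathcal B_1)$ and **Row**$(u,\mathcal B_2)$ for all $u\in H$.
> 3. For each $u<v$ in $H$, let $\psi_u$ be the output of **Row**$(u,\mathcal B_1)$ and $\psi_v$ that of **Row**$(v,\mathcal B_2)$. Set $T=X_uX_v\exp(-X_u\psi_u^-\cdot X-X_v\psi_v^-\cdot X)$.
> 4. Give $\{u,v\}$ a vote if $|\hat{\mathbf E}T|>\sqrt{\alpha\varepsilon}$ on $\mathcal B_3$.
> 5. Output the pairs with more than $\ell/2$ votes.

**Lemma 10.** *Fix a pair $u<v$ in $H$ and one repetition. On the intersection of $\mathcal A$ and fewer than twenty likely events, the pair gets a vote if and only if it is an edge.*

**Proof.** Let $Q$ be the model with all edges at $u$ and at $v$ deleted. In this proof, the subscripts $u,v$ on $\psi,\xi,\Delta,F$ identify the two calls of **Row**. Assume the six likely events of Lemma 9 for each call. Put
$$A_u=(\psi_u-J_u)^-\cdot X=(\xi_u+\Delta_u^-)\cdot X,$$
and define $A_v$ in the same way. We have
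$$\frac{dP}{dQ}=Z\exp\big(X_uJ_u^-\cdot X+X_vJ_v^-\cdot X+J_{uv}X_uX_v\big),$$
where $Z=\mathbf E\exp(-X_uJ_u\cdot X-X_vJ_v\cdot X+J_{uv}X_uX_v)$ lies in $[1/K,K]$ by Lemma 2. Under $Q$, the coordinates $X_u,X_v$ are independent uniform signs, independent of the rest. Averaging over them gives, for a new sample $X$,
$$\mathbf ET=Z\Big(\sinh(J_{uv})\,\mathbf E_Q[\cosh A_u\cosh A_v]+\cosh(J_{uv})\,\langle\sinh A_u,\sinh A_v\rangle\Big).\tag{9}$$

We show that the last inner product is small. Apply (2) to the model $P_u$ and the vertex $v$. Together with Lemma 9, this gives
$$\|\Delta_u^-\cdot X\|^2\lesssim\mathbf E_u(\Delta_u^-\cdot X)^2\le2\mathbf E_u(\Delta_u\cdot X)^2+2|\Delta_u|^2\lesssim\varepsilon .$$
Define $\mu$, $F_u$ and $F_v$ with respect to the present $Q$. It is likely that $\|\xi_u\cdot\mu\|^2\lesssim\varepsilon$. In that case Lemma 8 shows that $g_u:=\sinh A_u-F_u$ satisfies $\|g_u\|^2\lesssim\varepsilon$. The same holds for $g_v$, and so $\|\sinh A_v\|\lesssim1$. Now
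$$\langle\sinh A_u,\sinh A_v\rangle=\langle F_u,\sinh A_v\rangle+\langle g_u,F_v\rangle+\langle g_u,g_v\rangle .$$

Given the third large sample, $F_u$ and $g_u$ depend only on $\mathcal B_1$, while $F_v$ and $A_v$ depend only on $\mathcal B_2$. Apply item 1 of Lemma 8 to one batch with the other held fixed. It shows that both of the following are likely:
$$|\langle F_u,\sinh A_v\rangle|\lesssim\varepsilon\|\sinh A_v\|,\qquad|\langle g_u,F_v\rangle|\lesssim\varepsilon\|g_u\|.$$
Hence $|\langle\sinh A_u,\sinh A_v\rangle|\lesssim\varepsilon$.

By Chebyshev's inequality, it is likely that $|\hat{\mathbf E}T-\mathbf ET|\le C\varepsilon(\mathbf ET^2)^{1/2}$. By (7) and $|\hat b|_1\le201\rho$, we have $\mathbf ET^2\lesssim1$. So (9) gives
$$|\hat{\mathbf E}T|\le K\varepsilon\ \text{ if }J_{uv}=0,\qquad|\hat{\mathbf E}T|\ge\alpha/K-K\varepsilon\ \text{ if }|J_{uv}|\ge\alpha .$$
For large $C_*$ the threshold $\sqrt{\alpha\varepsilon}$ separates the two cases. We used $12+2+2+1=17$ likely events. ∎

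We can now prove the main result.

**Theorem 1.** *There is an algorithm that, given $\alpha\in(0,1]$, $\rho\ge1$ and $\delta\in(0,1/2]$, uses*
$$e^{O(\rho)}\,\alpha^{-2}\log(n/\delta)$$
*samples and has the following guarantee. For every zero-field Ising model with $\rho(J)\le\rho$ and all edge weights of magnitude at least $\alpha$, it outputs the graph with probability at least $1-\delta$. Its running time is polynomial in $n$ and the number of samples.*

**Proof.** Run **Split**, **LightEdges** and **HeavyEdges**. They use $6t\ell$ samples in total. By Lemmas 4 and 5, w.h.p. every pair with a light endpoint is decided correctly.

Fix a heavy pair and condition on the three large samples. The repetitions are then independent, and in each of them all the likely events of Lemma 10 hold with probability at least $0.98$. By Hoeffding's inequality, w.h.p. they hold in more than half of the repetitions. A union bound over the pairs and the event $\mathcal A$ proves correctness.

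Each optimization is a linear program or the minimization of an explicit convex function over an explicit bounded convex set. An additive error of $t^{-2}$ in the convex minimizations is harmless. It fits within the slack of Lemmas 4 and 9, and in Lemma 6 it moves $\hat y$ by $O(1/t)$. This accuracy can be reached in polynomial time. ∎

## 5 Lower Bound

Let $\mathcal I(n,m,d,\alpha,\beta)$ be the class of models with at most $m$ edges, maximum degree at most $d$, and $\alpha\le|J_{uv}|\le\beta$ on every edge. Recall that $\kappa=\min(\beta d,\beta^2m)$.

We hide two edges behind a pair of vertices that almost always agree. Santhanam and Wainwright (2012) produce such pairs with cliques, and Tandon et al. (2014) with many short paths. A complete bipartite graph of the right shape covers the whole range of parameters.

**Theorem 2.** *Let $n\ge24$, $6\le d\le\min(m,n)$ and $\alpha\le\min(1,\beta)$. Any algorithm that recovers the graph of every model in $\mathcal I(n,m,d,\alpha,\beta)$ with probability at least $1/2$ uses at least $c\,e^{c\kappa}\alpha^{-2}\log n$ samples.*

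**Proof.** Replacing $d$ by $\min(d,\lfloor n/4\rfloor)$ changes $\kappa$ by a factor of at most $5$, so assume $n\ge4d$. Let
$$k=\min\big(d-1,\lfloor(m-2)/2\rfloor\big),\qquad s=\min\big(d,\lfloor(m-2)/k\rfloor\big)\ge2 .$$
Let $P^0$ have a complete bipartite graph between $s$ hubs and $k$ other vertices, with all weights $\beta$. Let $1$ and $2$ be two of the hubs. At least $n/2$ vertices are isolated. For each isolated $z$, obtain $P^z$ by adding the weights $J_{z1}=\alpha$ and $J_{z2}=-\alpha$. These models belong to the class and have distinct graphs.

Let $\pi=P^0[X_1\ne X_2]$ and $f=\alpha X_z(X_1-X_2)$. Since $\mathbf E_{P^0}e^f\ge1$,
$$\mathrm{KL}(P^z\|P^0)\le\mathbf E_{P^0}[fe^f]=2\pi\alpha\sinh(2\alpha)\le8\pi\alpha^2 .$$
By Fano's inequality, the number of samples is at least
$$\frac{\frac12\log(n/2)-\log2}{8\pi\alpha^2}\ge\frac{c\log n}{\pi\alpha^2}.$$
This proves the theorem for $\kappa\le1$. Assume now that $\kappa>1$.

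Let $j\le s/2$ be the number of hubs with the minority sign. After summing over the other $k$ vertices, a configuration of the hubs has weight $\cosh^k(\beta(s-2j))$. By convexity of $\log\cosh$, this is at most
$$e^{-\tau j}\cosh^k(\beta s),\qquad\text{where }\tau=(2k/s)\log\cosh(\beta s).$$
The total weight is at least $2\cosh^k(\beta s)$, and at most $2\binom sj$ configurations have a given $j$. Therefore
$$\mathbf E_{P^0}e^{\tau j/2}\le\sum_{i=0}^s\binom sie^{-\tau i/2}\le\exp(se^{-\tau/2}).$$
Jensen's inequality gives $\mathbf E_{P^0}j\le2se^{-\tau/2}/\tau$. By symmetry,
$$\pi=\mathbf E_{P^0}\frac{2j(s-j)}{s(s-1)}\le\frac{2\mathbf E_{P^0}j}s\le\frac{4e^{-\tau/2}}\tau .$$

It remains to show that $\tau\ge c\kappa$. Since $\log\cosh x\ge c\min(x,x^2)$, we have $\tau\ge c\min(\beta k,\beta^2sk)$. Here $k\ge d/4$, so $\beta k\ge\kappa/4$. If $s=d$, then $\beta^2sk\ge(\beta d)^2/4\ge\kappa/4$. Otherwise $sk\ge(m-2)/2\ge m/3$, and $\beta^2sk\ge\kappa/3$. ∎

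Every model in the class has $\rho(J)\le\min(\beta d,2\beta^2m)\le2\kappa$. Theorem 1 with $\rho=\max(1,2\kappa)$, together with Theorem 2, gives the following.

**Corollary 3.** *Under the conditions of Theorem 2, the sample complexity of recovering the graph in $\mathcal I(n,m,d,\alpha,\beta)$ lies between*
$$c\,e^{c\kappa}\,\frac{\log n}{\alpha^2}\qquad\text{and}\qquad C\,e^{C\kappa}\,\frac{\log n}{\alpha^2}.$$
*In particular, if $\alpha$ and $\beta$ are both $\Theta(1/\sqrt m)$, it is $\Theta(m\log n)$ with no restriction on the degrees, and it is attained in polynomial time.*

## 6 Open Problems

1. Find the exact constant in the exponent of Corollary 3. The constants in our upper bound are large.
2. Determine the sample complexity for graphs with $m$ edges and external fields. Our proof uses the fact that a light vertex is almost unbiased, which a field can destroy.
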